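# Probabilities of Causation: What Fine-Grained Mediators Can Add under Weak Exogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Pearl found that their bounds on the probabilities of causation are the same under weak exogeneity, which experiments can check, and strong exogeneity, which they cannot. This paper asks how far those bounds can be narrowed when we know the statistics of every mechanism between a binary treatment and a binary outcome, but assume only weak exogeneity of the mechanisms. Suppose that all variables are finite and that no value of any mediator has probability above $\varepsilon$ given its parents. We show that neither bound on the probability of necessity and sufficiency can move by more than $\min(\varepsilon\sqrt n/2,\,2\sqrt\varepsilon)$, where $n$ counts the variables that have a mediator as a parent. The second term does not depend on the diagram, and the worst-case order is sharp in both parameters. When only some mediators are fine-grained, we give a necessary and sufficient graphical condition for the worst-case improvement to vanish with $\varepsilon$. Under strong exogeneity, in contrast, arbitrarily fine-grained mediators can yield point identification.

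## 1 Introduction

A randomized trial seldom determines the probability that a treatment caused an outcome. It confines this probability to an interval, whose endpoints were shown to be sharp in [Tian and Pearl, 2000]. A natural response is to study the process in between, by measuring the mediators and experimenting on each link.

This approach has produced narrower bounds for one binary mediator [Dawid et al., 2016], for chains of binary mediators [Dawid et al., 2019], and for multi-valued mediators [Mueller et al., 2021]. Demuru, Musio and Dawid (2026) obtain sharp bounds for a binary partial mediator and show that both endpoints can improve. All of these analyses assume independence between counterfactuals that belong to incompatible interventions.

Tian and Pearl did not need such an assumption. They showed that a testable, weak form of exogeneity gives the same bounds as the strong form. Their observation concerns a single arrow $X\to Y$, and it raises a question about larger diagrams. *If we keep to testable exogeneity, how much can be gained by learning the intermediate process?*

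We answer this question for fine-grained mediators, such as concentrations or pressures recorded with high precision. If no mediator value has conditional probability above $\varepsilon$, the largest possible gain is of order $\min(\varepsilon\sqrt n,\sqrt\varepsilon)$ (Theorems 1 and 2). Its order thus stops growing once about $1/\varepsilon$ mechanisms have been studied, however the remaining ones are arranged. We also determine which mediators must be fine-grained for this conclusion to hold (Theorem 3). The upper limit extends to combined experimental and nonexperimental data (Corollary 1) and to multi-valued treatments and outcomes (Theorem 4).

For a diagram, weak exogeneity is the single-world, or FFRCISTG, model of [Robins, 1986]; see [Shpitser et al., 2020]. Bounds on natural direct effects under this model appear in [Robins and Richardson, 2010] and, for multi-valued mediators, in [Miles et al., 2015]. The closest work we know is [Tofighi, 2026]. For a single mediator and a tie-adjusted mediation estimand, it characterizes when bounds under cross-world independence coincide with bounds from the marginals, and it shows that the latter can be approached in a Gaussian model. Our results concern arbitrary diagrams, use no untestable independence, and give the rate. They involve only finite variables, so they do not rest on the null-set difficulties that Tofighi describes for continuous mediators.

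Section 2 gives the definitions and Section 3 the results and proofs. Sections 4 and 5 apply them to a lawsuit and to a patient's decision.

## 2 Mediators and Exogeneity: Definitions

Let $G$ be a directed acyclic graph on finite variables $X,V_1,\dots,V_m$, listed in topological order, with $V_m=Y$. The *mediators* are $V_1,\dots,V_{m-1}$. Every variable lies on a directed path from $X$ to $Y$. Until Section 3.7, $X$ takes the values $x,x'$ and $Y$ takes the values $y=1$ and $y'=0$. Pretreatment covariates, if any, are held fixed.

A *row* of $V_i$ is a configuration $\rho$ of its parents. Each unit carries a *table* $f_i$, whose entry $f_i(\rho)$ is the value that $V_i$ takes when its parents are set to $\rho$. The counterfactual $Y_a$ is obtained by setting $X=a$ and evaluating the tables in order.

The data are the *kernels* $K_i(b\mid\rho)=P(f_i(\rho)=b)$, known for every row. A *model* is a joint distribution of the tables that has these kernels.

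**Definition 1** (*Exogeneity of mechanisms*)
*A model is*

- *weakly exogenous if $f_1(\rho_1),\dots,f_m(\rho_m)$ are independent whenever the rows are taken from one assignment of values to all the variables;*
- *edgewise exogenous if they are independent for every choice of rows;*
- *strongly exogenous if the entire tables $f_1,\dots,f_m$ are independent.*

Each condition implies those listed before it. Under any of them, setting $X=a$ produces the distribution

$$P_a(v_1,\dots,v_m)=\prod_i K_i(v_i\mid pa_i).\tag{1}$$

Weak exogeneity can be tested by recording each variable just before overriding it. Edgewise exogeneity can be tested if a variable can also be set to different values along different outgoing edges.

No further constraint is testable if each mechanism can be run only once per unit, the restriction studied in [Raghavan and Bareinboim, 2025]. Indeed, the record of such an experiment, even an adaptive one, specifies at most one entry of each table. Edgewise exogeneity already fixes the probability of every such record.

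**Definition 2** (*Probabilities of causation* [Pearl, 1999])

$$PNS=P(y_x,y'_{x'}),\qquad PN=P(y'_{x'}\mid x,y),\qquad PS=P(y_x\mid x',y').$$

We work with PNS and return to PN and PS in Section 3.7. Write $p=P(y_x)$ and $q=P(y_{x'})$, both given by Eq. (1), and let $t_+=\max(t,0)$. The Tian–Pearl bounds are

$$L\triangleq(p-q)_+\ \le\ PNS\ \le\ \min(p,1-q)\triangleq U.\tag{2}$$

**Definition 3** (*Fine and masked variables*)
*A mediator $V_i$ is $\varepsilon$-fine if $K_i(b\mid\rho)\le\varepsilon$ for all $b$ and $\rho$. Given a set $\mathcal F$ of mediators, a variable $V_i$ (possibly $Y$) is masked if it has a parent in $\mathcal F$, and unmasked otherwise.*

The set $\mathcal F$ will consist of $\varepsilon$-fine mediators. The only parent of $V_1$ is $X$, so $V_1$ is always unmasked. We use two graphical conditions:

- **(W)** Every unmasked variable is a child of $X$.
- **(E)** The only unmasked variable is $V_1$.

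Condition (E) implies (W). If $\mathcal F$ contains all the mediators, then (W) holds in every diagram, and (E) holds in every chain and every complete diagram.

## 3 Bounds and Conditions for Improvement

### 3.1 The gain from mediators

Given the kernels, weak and edgewise exogeneity impose the linear constraints

$$P\big(f_i(\rho_i)=b_i\text{ for all }i\big)=\prod_iK_i(b_i\mid\rho_i)$$

for the appropriate choices of rows. In either case the possible values of PNS form a closed interval, whose endpoints solve a very large linear program. Define the *gain* as

$$\Gamma\triangleq\max\{\min PNS-L,\ \ U-\max PNS\}.$$

We write $\Gamma_w,\Gamma_e,\Gamma_s$ when the extrema are taken over weakly, edgewise and strongly exogenous models. Then $\Gamma_w\le\Gamma_e\le\Gamma_s\le U-L\le\frac12$.

**Theorem 1** (*Limit on the gain*)
*Suppose that the mediators in $\mathcal F$ are $\varepsilon$-fine and that $n$ variables are masked. Let*

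$$\Delta(n,\varepsilon)\triangleq\min\Big\{\frac{\varepsilon\sqrt n}{2},\ 2\sqrt\varepsilon\Big\}.\tag{3}$$

*If (W) holds, then $\Gamma_w\le\Delta(n,\varepsilon)$. If (E) holds, then $\Gamma_e\le\Delta(n,\varepsilon)$.*

Thus every value between $L+\Delta$ and $U-\Delta$ remains possible. Sections 3.2–3.4 give the proof.

### 3.2 Combining the treatment arms

Assume (W). Let $F$ be the collection of tables of the masked variables. Let $H_a$ be the collection of tables of the unmasked variables, restricted to rows with $X=a$. Then $Y_a$ is a function of $(F,H_a)$. We call $(F,H_a)$ *admissible* if every choice of one available row per variable gives independent entries with the prescribed kernels.

**Lemma 1** *Let $Z$ be a finite random variable that determines $F$. Suppose that for each $a$ we have a conditional distribution of $H_a$ given $Z$ that makes $(F,H_a)$ admissible. For each value of $Z$, choose any coupling of the distributions $P(Y_a\mid Z)$. Then the resulting joint distribution of the $Y_a$ is realized by a weakly exogenous model. Under (E), this model is edgewise exogenous.*

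*Proof.* Draw $Z$, and draw the $Y_a$ from the chosen coupling. Then draw each $H_a$ from its conditional distribution given $(Z,Y_a)$. This defines all the tables, yields the chosen outcomes, and preserves the distribution of each pair $(F,H_a)$.

Rows taken from one assignment share a value $a$ of $X$, so they all belong to $(F,H_a)$. Under (E), any choice of rows includes just one unmasked row, so it too belongs to a single pair. In both cases admissibility gives the required independence. ∎

Put $\hat p=P(y_x\mid Z)$ and $\hat q=P(y_{x'}\mid Z)$. Their means are $p$ and $q$. By Lemma 1, PNS can take the values $E(\hat p-\hat q)_+$ and

$$E\min(\hat p,1-\hat q)=p-E(\hat p+\hat q-1)_+.$$

Any bounded random variable $D$ satisfies

$$E D_+-(ED)_+=\tfrac12\big(E|D|-|ED|\big)\le\tfrac12\sqrt{\operatorname{Var}D}.$$

Consequently,

$$\min PNS-L\le\tfrac12\sqrt{\operatorname{Var}(\hat p-\hat q)},\qquad U-\max PNS\le\tfrac12\sqrt{\operatorname{Var}(\hat p+\hat q)}.\tag{4}$$

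It remains to make these variances small. The two endpoints may use different constructions.

### 3.3 Bounds for a given number of masked variables

We round the masked kernels to tables by the balancing device of [Beck and Fiala, 1981] and [Deville and Tillé, 2004].

Fix $\sigma\in\{-1,1\}$. For any collection of kernels, let $D=P_x(y)+\sigma P_{x'}(y)$, computed from Eq. (1). Regard a table as a deterministic kernel. We replace the masked kernels by random tables, one at a time, in reverse topological order.

When $V_i$ is reached, $D$ is the following function of its kernel $k$:

$$D(k)=\sum_{\rho,b}k(b\mid\rho)\,c(\rho,b),\qquad c(\rho,b)=P_x(\rho)h_x(\rho,b)+\sigma P_{x'}(\rho)h_{x'}(\rho,b).$$

Here $h_a(\rho,b)\in[0,1]$ is the probability of $y$, under treatment $a$ and the current kernels, when the parents of $V_i$ are observed at $\rho$ and $V_i$ is set to $b$. It may be chosen arbitrarily if $P_a(\rho)=0$.

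The kernels preceding $V_i$ are still unchanged, and $V_i$ has an $\varepsilon$-fine parent. Hence $P_a(\rho)\le\varepsilon$, and

$$|c(\rho,b)-c(\rho,b')|\le2\varepsilon.\tag{5}$$

The kernels of $V_i$ form a product of simplices. Consider its slice $\{k:D(k)=D(K_i)\}$, and draw an extreme point of the slice at random, with mean $K_i$. An extreme point lies on a face of the product of dimension at most one, since otherwise it could move in two opposite directions without changing $D$. All its rows are therefore deterministic, except possibly one row supported on two values. Draw that entry with its two probabilities, and call the resulting table $f_i$.

Given the earlier draws, each $f_i(\rho)$ has distribution $K_i(\cdot\mid\rho)$. The change in $D$ has conditional mean zero. It comes only from the last entry, whose two values change $D$ by amounts at most $2\varepsilon$ apart, so its conditional variance is at most $\varepsilon^2$. After all $n$ replacements, $\operatorname{Var}D\le n\varepsilon^2$.

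Take $Z=F$, and draw all entries of $H_a$ from their kernels, independently of each other and of $F$. Every entry has the correct distribution given the tables constructed before its own, so $(F,H_a)$ is admissible. The final value of $D$ is $\hat p+\sigma\hat q$. Eq. (4) now bounds the gain by $\varepsilon\sqrt n/2$.

### 3.4 Bounds for any number of masked variables

To remove the dependence on $n$, we write many runs of the process into the same tables and let a hidden index decide which run is real. The runs must never compete for an entry, and their average outcome must be stable. The next lemma provides both properties. Its proof uses path coupling [Bubley and Dyer, 1997] and M.-F. Chen's eigenvalue argument [Levin and Peres, 2017, Theorem 13.1].

**Lemma 2** *Let $\kappa_1,\dots,\kappa_R$ be distributions on a finite set, with $\kappa_j(b)\le1/(4R)$ for all $j,b$. There are random variables $B_j\sim\kappa_j$ that are always pairwise distinct and satisfy, for all real functions $\varphi_j$,*

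$$\operatorname{Var}\sum_j\varphi_j(B_j)\le2\sum_j\operatorname{Var}\varphi_j(B_j).\tag{6}$$

*Proof.* Let $\Omega$ be the product of the supports of the $\kappa_j$, and let $\Omega^*$ consist of the tuples in $\Omega$ with distinct coordinates. The bipartite matching polytope has integral vertices. Hence the convex hull of the indicator matrices of $\Omega^*$ is the set of nonnegative matrices $(z_{jb})$, vanishing off the supports, with row sums $1$ and column sums at most $1$. The matrix $(\kappa_j(b))$ satisfies all these inequalities strictly, so it lies in the relative interior.

On a finite set, every relative interior point of the convex hull of a statistic is its mean under some member of the associated exponential family [Wainwright and Jordan, 2008, Theorem 3.3]. There is thus a distribution $\pi(\omega)\propto\prod_jw_j(\omega_j)$ on $\Omega^*$ with marginals $\kappa_j$. We normalize each positive weight function $w_j$ to sum to one on the support of $\kappa_j$, and let $B\sim\pi$.

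Given the other coordinates $B_{-j}$, the variable $B_j$ has distribution $w_j$ conditioned to avoid them. Therefore

$$\kappa_j(b)\ge w_j(b)\,P(B_l\ne b\text{ for all }l\ne j)\ge\tfrac34w_j(b).$$

It follows that $w_j(b)\le1/(3R)$, and that any $R-1$ values have total $w_j$-mass at most $1/3$.

Define a Markov operator $T$ on $\Omega$: choose $j$ uniformly, and redraw coordinate $j$ from $w_j$ conditioned to avoid the other coordinates. Consider two tuples that differ only at coordinate $l$.

- If $j=l$, their updates can be made equal.
- If $j\ne l$, the allowed sets $C,C'$ each have mass at least $2/3$, and each has at most one element outside the other. Taking $w_j(C)\ge w_j(C')$, the updates have total variation distance $w_j(C\setminus C')/w_j(C)\le1/(2R)$.

The updates can thus be coupled to have expected Hamming distance at most

$$1-\frac1R+\frac{R-1}{2R^2}\le1-\frac1{2R}.$$

So $T$ contracts Hamming Lipschitz constants on $\Omega$ by the factor $1-1/(2R)$.

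The set $\Omega^*$ is closed under these updates. On it, $T=R^{-1}\sum_jE[\,\cdot\mid B_{-j}]$, which is self-adjoint in $L^2(\pi)$. Extend a nonconstant eigenfunction arbitrarily to $\Omega$ and iterate the contraction. This shows that its eigenvalue has modulus at most $1-1/(2R)$. Hence every function $\Phi$ on $\Omega^*$ satisfies

$$\frac{\operatorname{Var}\Phi}{2R}\le\langle\Phi,(I-T)\Phi\rangle_\pi=\frac1R\sum_jE\operatorname{Var}(\Phi\mid B_{-j}).$$

For $\Phi=\sum_j\varphi_j(B_j)$, the $j$th term of the last sum is at most $\operatorname{Var}\varphi_j(B_j)$. This gives (6). ∎

We state the construction for $r$ treatments, for use in Section 3.7. Definitions 1 and 3 and Lemma 1 apply to any finite $X$ and $Y$.

**Lemma 3** *Suppose that (W) holds, the mediators in $\mathcal F$ are $\varepsilon$-fine, and $X$ has $r$ values. Let $N$ be a positive integer with $4rN\varepsilon\le1$. Then the hypothesis of Lemma 1 can be met so that, for all real functions $\psi_a$,*

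$$\operatorname{Var}\sum_aE[\psi_a(Y_a)\mid Z]\le\frac2N\sum_a\operatorname{Var}\psi_a(Y_a).\tag{7}$$

*Proof.* We generate $R=rN$ runs, $N$ for each treatment, in topological order. At stage $i$, the earlier values of run $j$ determine its row $\rho_i^j$. Draw the values $V_i^j$ with marginals $K_i(\cdot\mid\rho_i^j)$, using Lemma 2 if $V_i\in\mathcal F$ and independent draws otherwise. Also draw a fresh table $g_i$, with independent entries distributed according to $K_i$.

If $V_i$ is masked, the rows $\rho_i^j$ are distinct, because a parent in $\mathcal F$ has a different value in every run. We can therefore define

$$f_i(\rho_i^j)=V_i^j\ \text{ for all }j,\qquad f_i(\rho)=g_i(\rho)\ \text{ on the other rows}.$$

Let $Z$ consist of all the runs and these tables.

For each treatment $a$, choose $J_a$ uniformly among its $N$ runs, independently of everything above. For an unmasked $V_i$, let $H_a$ contain the value $V_i^{J_a}$ in row $\rho_i^{J_a}$, and the entries of $g_i$ in the other rows with $X=a$.

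To check admissibility, fix $a$ and one available row $\rho$ of $V_i$. Condition on $J_a$ and on all stages before $i$. This determines whether the entry is $g_i(\rho)$ or a particular $V_i^j$ with $\rho_i^j=\rho$. In either case its conditional distribution is $K_i(\cdot\mid\rho)$. Entries chosen from successive tables are therefore independent.

By induction on $i$, a unit given treatment $a$ follows run $J_a$. Writing $a(j)$ for the treatment of run $j$, we get

$$\sum_aE[\psi_a(Y_a)\mid Z]=\frac1N\sum_j\psi_{a(j)}(Y^j).$$

Let $M_i^j$ be the conditional expectation of $\psi_{a(j)}(Y^j)$ given all runs through stage $i$. Each run follows its own kernels even conditionally on the joint past. Backward induction then shows that $M_i^j$ depends only on run $j$. Given the past, $M_i^j-M_{i-1}^j$ is thus a function of $V_i^j$ alone. By Lemma 2, or by independence,

$$E\Big(\sum_j(M_i^j-M_{i-1}^j)\Big)^2\le2\sum_jE(M_i^j-M_{i-1}^j)^2.$$

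Sum over $i$, using orthogonality of martingale increments on both sides. This gives

$$\operatorname{Var}\sum_j\psi_{a(j)}(Y^j)\le2N\sum_a\operatorname{Var}\psi_a(Y_a),$$

which is (7). ∎

*Proof of Theorem 1.* Section 3.3 gave the first term of (3). If $\varepsilon>1/8$, the second term exceeds $1/2$ and there is nothing more to prove. Otherwise take $N=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$. Lemma 3 gives

$$\operatorname{Var}(\hat p\pm\hat q)\le32\varepsilon\,[p(1-p)+q(1-q)]\le16\varepsilon.\tag{8}$$

By Eq. (4), the gain is at most $2\sqrt\varepsilon$. ∎

### 3.5 Sharpness of the rate

**Theorem 2** *Let $n\ge3$, and let $\varepsilon=1/k$ for an integer $k\ge2$. There are a diagram satisfying (E), with at most $n$ masked variables, and kernels making all its mediators $\varepsilon$-fine, such that every weakly exogenous model has*

$$PNS\ge L+\Delta(n,\varepsilon)/20.$$

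*A different kernel for $Y$ forces $PNS\le U-\Delta(n,\varepsilon)/20$.*

*Proof.* Let $t=\min(\lfloor(n-1)/2\rfloor,k)$. The arrows are $X\to A_0\to Y$ and $A_0\to A_i\to C_i\to Y$ for $i=1,\dots,t$. All mediators belong to $\mathcal F$, so $2t+1\le n$ variables are masked and only $A_0$ is unmasked.

In the following kernels, a *label* is an independent uniform draw from $\{1,\dots,k\}$.

- $A_0$ consists of a copy of $X$, a fair bit and a label.
- $A_i$ is a label.
- $C_i$ consists of a symbol and a label. The symbol is a fair bit if $A_i=1$, and is blank otherwise.

Let $Q$ be the bit shown by the $C_i$ if exactly one of them shows a bit. Otherwise let $Q$ be the fair bit of $A_0$. Using the copy of $X$ in $A_0$, set $Y=Q$ under $x$ and $Y=1-Q$ under $x'$. Then $p=q=\frac12$, so $L=0$ and $U=\frac12$.

Let $c_i$ be the bit in row $A_i=1$ of the table of $C_i$. Apply weak exogeneity to the assignments with $X=a$, $A_0=\alpha$ and all $A_i=1$, and sum over the value $\alpha$ that $A_0$ takes under treatment $a$. This shows that the $c_i$ are independent fair bits, independent of the values of $(A_0,\dots,A_t)$ under that treatment. In each arm, therefore,

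$$P(Q=1\mid c)=\tfrac12+\theta S,\qquad\theta=\varepsilon(1-\varepsilon)^{t-1},\qquad S=\sum_i\big(c_i-\tfrac12\big).$$

Applying Eq. (2) conditionally on $c$ gives $PNS\ge E(2\theta S)_+=\theta E|S|$. If instead $Y=Q$ in both arms, it gives $PNS\le\frac12-\theta E|S|$.

Since $t\le k$, we have $\theta\ge\varepsilon/e$. Also $ES^2=t/4$ and $ES^4\le3t^2/16$, so Hölder's inequality yields

$$E|S|\ge\frac{(ES^2)^{3/2}}{(ES^4)^{1/2}}\ge\frac{\sqrt t}{2\sqrt3}.$$

Finally, $t\ge\min(n/4,k)$ implies $\varepsilon\sqrt t\ge\Delta/2$. Hence $\theta E|S|\ge\Delta/(4\sqrt3e)>\Delta/20$. ∎

The proof shows one way in which testable information arises. Experiments on the mediators reveal the vector $c$, which can be measured along with either treatment and therefore serves as a covariate.

### 3.6 Identifiability when the conditions fail

Neither graphical condition can be weakened, and Theorem 1 has no counterpart under strong exogeneity.

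**Theorem 3** *Fix $G$, $\mathcal F$, $\varepsilon>0$ and $p,q\in[0,1]$. In each case below, there are finite state spaces and kernels, with the mediators in $\mathcal F$ $\varepsilon$-fine and with causal effects $p,q$, that identify $PNS=p(1-q)$:*

*(a) under weak exogeneity, if (W) fails;*

*(b) under edgewise exogeneity, if (E) fails;*

*(c) under strong exogeneity, if $G$ has a mediator.*

*Proof.* We choose distinct variables $A$ and $V$ such that $X$ is the only parent of $A$, and $V$ is a child of $X$ or a descendant of $A$.

- In (a), let $V$ be unmasked and not a child of $X$. Follow mediator parents backward from $V$ to find $A$.
- In (b), we may assume (W), since otherwise (a) applies. Let $A=V_1$ and let $V$ be another unmasked variable.
- In (c), let $A=V_1$ and $V=Y$.

Each mediator carries a message, which is $0$, $1$ or blank. Those in $\mathcal F$ also carry an independent uniform label with $\lceil1/\varepsilon\rceil$ values.

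The message of $A$ is Bernoulli$(p)$ under $x$ and blank under $x'$. Every other variable copies the bit of its first mediator parent that carries one, and is blank if there is none. The exception is $V$. When no mediator parent carries a bit, it draws a Bernoulli$(q)$ bit, unless $X$ is one of its parents and equals $x$. For $Y$, a blank is replaced by $0$.

Under $x$, only $A$ originates a bit, so $Y_x$ is the message in $f_A(x)$. Under $x'$, only $V$ originates a bit, so $Y_{x'}$ is the message of $V$.

In (a) and (b), no parent of $V$ has a label. Under $x'$, therefore, $V$ uses a fixed row $\rho^*$, in which all its mediator parents are blank. In (b), edgewise exogeneity makes $f_A(x)$ and $f_V(\rho^*)$ independent. In (a), $\rho^*$ does not involve $X$, so both rows come from one assignment and weak exogeneity suffices. In (c), $Y_{x'}$ is Bernoulli$(q)$ given all the mediator tables, and these determine $Y_x$.

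In each case $Y_x$ and $Y_{x'}$ are independent, which proves the claim. ∎

At $p=q=\frac12$ the gain is $\frac14$. For fixed $G$ and $\mathcal F$, the supremum of $\Gamma_w$ over state spaces and kernels thus tends to zero with $\varepsilon$ if and only if (W) holds. The same is true of $\Gamma_e$ and (E).

### 3.7 Extensions

#### 3.7.1 Given nonexperimental data as well

Divide the population into two strata according to the treatment that a unit would choose on its own. The kernels may differ between strata, which permits confounding of treatment choice. Assume $P(x,y)>0$ and $P(x',y')>0$. Writing $PNS^{a}$ for PNS in stratum $a$, consistency gives

$$PN=\frac{PNS^{x}}{P(y\mid x)},\qquad PS=\frac{PNS^{x'}}{P(y'\mid x')},\qquad PNS=P(x)PNS^{x}+P(x')PNS^{x'}.\tag{9}$$

The causal effects $(p,q)$ in the two strata are

$$\Big(P(y\mid x),\ \frac{P(y_{x'})-P(x',y)}{P(x)}\Big)\quad\text{and}\quad\Big(\frac{P(y_x)-P(x,y)}{P(x')},\ P(y\mid x')\Big).$$

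Applying Eq. (2) in each stratum and substituting in (9) gives the combined-data bounds of [Tian and Pearl, 2000, Eqs. (15)–(18)]. This reading of those bounds is known; see [Dawid and Senn, 2023]. Models for the two strata can be chosen separately, so Theorem 1 has the following consequence.

**Corollary 1** *Suppose that (W) holds, and that within each stratum the kernels are known, the mediators in $\mathcal F$ are $\varepsilon$-fine, and only weak exogeneity is assumed. Then the sharp bounds on PNS, PN and PS differ from the combined-data Tian–Pearl bounds by at most*

$$\Delta,\qquad\frac{\Delta}{P(y\mid x)},\qquad\frac{\Delta}{P(y'\mid x')},$$

*respectively. Under (E), the same holds for edgewise exogeneity.*

#### 3.7.2 Given multi-valued treatments and outcomes

**Theorem 4** *Suppose that (W) holds, the mediators in $\mathcal F$ are $\varepsilon$-fine, $X$ has $r\ge2$ values and $Y$ has $s\ge2$ values. Let $\gamma$ be any joint distribution of the $Y_a$ with the marginals given by Eq. (1). Then some weakly exogenous model realizes a distribution within total variation distance*

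$$2r\sqrt{r(s-1)\varepsilon}$$

*of $\gamma$. Under (E), the model can be taken edgewise exogenous.*

*Proof.* If $\varepsilon>1/(4r)$, the bound exceeds one. Otherwise apply Lemma 3 with $N=\lfloor1/(4r\varepsilon)\rfloor\ge1/(8r\varepsilon)$. Let $\mu_a$ be the distribution of $Y_a$, and $\hat\mu_a$ its distribution given $Z$. Eq. (7) and the Cauchy–Schwarz inequality give

$$E\,d_{TV}(\hat\mu_a,\mu_a)\le\frac12\sum_b\sqrt{\frac{2\mu_a(b)(1-\mu_a(b))}{N}}\le\sqrt{\frac{s-1}{2N}}\le2\sqrt{r(s-1)\varepsilon}.$$

Draw $(\tilde Y_a)\sim\gamma$ independently of $Z$. Given $Z$, couple each $\tilde Y_a$ maximally with a variable $Y_a\sim\hat\mu_a$. By the union bound, the two vectors differ with probability at most $2r\sqrt{r(s-1)\varepsilon}$. Lemma 1 realizes the distribution of $(Y_a)$. ∎

### 3.8 Summary of results

Table 1 collects the results for binary $X$ and $Y$. Without mediators the three assumptions agree, as Tian and Pearl found for the weak and strong forms. With fine-grained mediators they can be as far apart as point identification and almost no improvement.

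Table 1: The largest gain when the mediators in $\mathcal F$ are $\varepsilon$-fine, for $\varepsilon=1/k$ with $k\ge2$. The third column is the supremum over diagrams with at most $n$ masked variables, for $n\ge3$. The fourth applies to each diagram that violates the condition.

| Exogeneity | Condition | If it holds | If it fails |
|---|---|---|---|
| Weak | (W) | between $\Delta/20$ and $\Delta$ | at least $1/4$ |
| Edgewise | (E) | between $\Delta/20$ and $\Delta$ | at least $1/4$ |
| Strong | no mediators | $0$ | at least $1/4$ |

## 4 Example 1: Mechanistic Evidence in Court

A worker is exposed to a solvent and develops kidney disease. Exposure is unconfounded, and it raises the risk from $q=0.2$ to $p=0.3$. Eq. (2) gives $\frac13\le PN\le1$, which does not establish that causation is more probable than not.

The worker's expert then shows that the solvent acts entirely through a marker $M$ with five levels, described in Table 2.

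Table 2: Hypothetical kernels for $X\to M\to Y$.

| Level $\ell$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $P(M_x=\ell)$ | 0.20 | 0.25 | 0.25 | 0.25 | 0.05 |
| $P(M_{x'}=\ell)$ | 0.70 | 0.05 | 0.05 | 0.05 | 0.15 |
| Risk at level $\ell$ | 0 | 1/3 | 1/3 | 1/3 | 1 |

At least half of all workers have $M_{x'}=0$ and $M_x\ne0$. None of them would fall ill if unexposed. Under strong exogeneity, at least a third of them fall ill when exposed. Hence $PNS\ge\frac16$ and $PN\ge\frac59$, and the legal standard is met.

The employer offers another model. Each worker is vulnerable at level 4 and at one further level $Z$, uniform on $\{1,2,3\}$. Given $Z$, the marker in each arm is distributed as in Table 2. Then $\hat p=0.3$ and $\hat q=0.2$ for every $Z$.

Lemma 1, which does not require fineness, applies with $\mathcal F=\{M\}$. It shows that every value of PN in $[\frac13,1]$ is attained by an edgewise exogenous model. No experiment on these variables that runs each mechanism at most once per worker can distinguish these models from the expert's. The entire increase from $\frac13$ to $\frac59$ rests on the untestable part of strong exogeneity.

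## 5 Example 2: Deciding Whether to Wait for a Study

An untreated patient who has had no complication is considering a drug. The drug raises the complication rate from $0.2$ to $0.3$, and its use is unconfounded. If her responses are stable over time, her risk upon switching is PS, and

$$0.125\le PS\le0.375.$$

A planned study will determine the kernels of a chain of four mediators between the drug and the complication. Each mediator is known to be $0.01$-fine. She wonders whether to wait for the results.

Here (E) holds, $n=4$ and $\Delta=0.01$. Whatever kernels the study finds, Corollary 1 shows that edgewise exogeneity leaves every value in

$$0.1375\le PS\le0.3625$$

possible. Unless she accepts a further assumption, the study can remove at most a tenth of her interval. She can know this before any data are collected.

## 6 Conclusion

Under weak exogeneity, the Tian–Pearl bounds remain nearly sharp when any number of sufficiently fine-grained mediators are added to the diagram. The worst-case gain is of order $\min(\varepsilon\sqrt n,\sqrt\varepsilon)$, and condition (W) describes exactly which patterns of fine and coarse mediators force it to vanish.

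This locates the possible sources of a substantial improvement. It must come from covariates, from mediators that are coarse or nearly deterministic, or from further assumptions such as monotonicity or strong exogeneity. Grouping the levels of a fine mediator is itself such an assumption, since the resulting diagram asserts that each unit responds identically to all levels in a group.

We have not determined the best constants in Theorem 1. The diagrams of Theorem 2 also use many parallel pathways, and we do not know whether a single chain of $\varepsilon$-fine mediators can achieve a gain of order $\sqrt\varepsilon$.
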